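# Optimal Distribution-Free Learning of Low-Rank Matrices with Side Information under Dense Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Dhillon and Hsieh (2018) bounded the risk of learning a low-rank matrix from noisy side information and $m$ corrupted entries drawn from an arbitrary distribution. Their bound decays as $m^{-1/2}$, and their sample complexity is quadratic in the total magnitude of the corruption. In this paper, we show that the sample complexity need not depend on that magnitude. A convex variant of their model recovers the clean matrix when a random fraction $\rho<1/2$ of all entries is overwritten arbitrarily, and for every fixed $\rho<1$ if the errors are independent and symmetric. Additional adversarial errors cost only their number divided by $m$. The error decays as $1/m$, has no logarithmic factor in the dimensions, and needs no condition on the features or the sampling distribution. A lower bound shows that, for each fixed $\rho$, the rate is minimax optimal up to a constant factor, jointly in the sample size, the dimensions, both nuclear norm budgets and the adversarial budget. The main tool is a sharp bound on the $\ell_1$-offset complexity of nuclear norm balls under arbitrary features.

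**Keywords:** side information, matrix completion, robust PCA, distribution-free learning, minimax rates

## 1. Introduction

Many learning problems ask for a low-rank matrix $L_0\in\mathbb R^{n_1\times n_2}$ when only a few entries are seen and some of them are wrong. In a recommender system, for example, ratings are sampled very unevenly, and a steady fraction of them may be careless or fraudulent. Features $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ of users and items are often available, but they explain $L_0$ only in part.

Chiang et al. (2018) treat these difficulties together. They observe $m$ entries of $L_0+S_0$ drawn from an unknown distribution $\mathcal D$, and fit $XMY^T+N+S$ subject to $\|M\|_*\le\mathcal M$, $\|N\|_*\le\mathcal N$ and $\|S\|_1\le\mathcal S$. Here $\mathcal N$ measures what the features miss, and $\mathcal S=\|S_0\|_1$. Let $n=\max(n_1,n_2)$ and $d=\max(d_1,d_2)$. For bounded entries and a bounded Lipschitz loss, their main result (Theorem 5 there) bounds the risk, with probability $1-\delta$, by a constant times

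$$
\frac{d^2}{\mu^2\nu^2\gamma^2}\sqrt{\frac{\log 2d}{m}}+\min\Big\{\mathcal N\sqrt{\frac{\log 2n}{m}},\sqrt{\frac{\mathcal N\sqrt n}{m}}\Big\}+\mathcal S\sqrt{\frac{\log 2n}{m}}+\sqrt{\frac{\log(1/\delta)}{m}},\tag{1}
$$

where $\mu,\nu,\gamma\le1$ describe the conditioning of the features.

The third term is the most restrictive. It makes (1) vacuous once the whole matrix contains $\sqrt m$ errors of unit size, whereas a fixed error rate produces on the order of $n_1n_2$ errors. Moreover, (1) measures the distance to the corrupted matrix $L_0+S_0$. The robust completion results known to us that tolerate a fixed error rate all restrict the sampling distribution (see Section 4).

**Organization of the paper.** We address three questions.

- How much corruption can be tolerated under arbitrary sampling?
- How fast can the clean matrix be learned in its presence?
- Can any method do better?

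Section 2 describes the corruption model and the estimator. Section 3.1 gives the error bound, Sections 3.2 and 3.3 derive its consequences, and Section 3.4 gives the lower bound. Section 4 discusses earlier work. All proofs are in Appendix A.

The contributions are as follows.

- We prove a distribution-free bound on the error against $L_0$ in which randomly located corruption, however large, contributes no additive term (Theorem 5).
- In the setting of (1), we improve every term. In particular, $\mathcal S\sqrt{\log(2n)/m}$ becomes $\mathcal S/m$, and the feature term becomes at most $d_1d_2/m$ (Corollary 6).
- We prove a matching lower bound (Theorem 8).

## 2. Learning from Densely Corrupted Observations

We write $e=(i,j)$ for an entry, $a\wedge b=\min(a,b)$ and $t_\pm=\max(\pm t,0)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the product $\circ$ are entrywise. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants that may change from line to line.

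### 2.1. Problem Setting

Let $\mathbf x_i$ and $\mathbf y_j$ be the rows of $X$ and $Y$, and let $\mathcal X=\max_i\|\mathbf x_i\|_2>0$ and $\mathcal Y=\max_j\|\mathbf y_j\|_2>0$. The target $L_0$ belongs to

$$
\mathcal L=\{L=XMY^T+N:\ \|M\|_*\le\mathcal M,\ \|N\|_*\le\mathcal N,\ \|L\|_\infty\le C_L\}.
$$

This holds under the assumptions of Chiang et al. (2018), with their choice of $\mathcal M$ and $\mathcal N$. We also allow $\mathcal M=\infty$.

We draw $m$ entries independently from $\mathcal D$ and let $\Omega$ be the set of distinct entries drawn. For $e\in\Omega$ we observe $R_e=(L_0+S_0)_e$. An entry drawn twice shows the same value, so repetition does not remove errors.

### 2.2. Random and Adversarial Corruption

**Definition 1 (Corruption pattern)** *A pattern with margin $\alpha\in(0,1]$ is a family of random pairs $(b_e^+,b_e^-)\in\{0,1\}^2$, independent across entries and independent of the sample, such that*

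$$
\mathbb P(b_e^+=1)\le\frac{1-\alpha}2,\qquad \mathbb P(b_e^-=1)\le\frac{1-\alpha}2 .
$$

*An entry $e$ is covered if $(S_0)_e>0$ and $b_e^+=1$, or if $(S_0)_e<0$ and $b_e^-=1$. The adversarial level of $S_0$ is*

$$
\mathcal K=\sum_{e\in\Omega\text{ not covered}}\min\{|(S_0)_e|,\,2C_L\}.
$$

The definition places no restriction on $S_0$, which may be chosen after seeing both the pattern and the sample. Three cases are of particular interest.

- *Arbitrary corruption.* Take $b^\pm_e=0$ and $\alpha=1$. Then $\mathcal K\le\|S_0\|_1$. Also $\mathcal K\le2C_Lk$ if $k$ observed entries are wrong.
- *Random locations with arbitrary values.* Each entry is independently handed to an adversary with probability at most $\rho<1/2$. Then $\alpha=1-2\rho$ and $\mathcal K=0$.
- *Symmetric errors.* The entries of $S_0$ are independent of each other and of the sample, symmetric, and nonzero with probability at most $\rho<1$. Then $\alpha=1-\rho$ and $\mathcal K=0$.

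### 2.3. The Estimator

We solve the convex problem

$$
\hat L\in\arg\min_{L\in\mathcal L}\ \sum_{e\in\Omega}|L_e-R_e|.\tag{2}
$$

The estimated corruption $\hat S$ equals $R-\hat L$ on $\Omega$ and zero elsewhere. Problem (2) differs from the constrained model of Chiang et al. (2018) in that it minimizes $\|S\|_1$ instead of constraining it, and it enforces the bound $C_L$. It uses no knowledge of $\mathcal D$, $\alpha$, $\mathcal K$ or $\mathcal S$.

We measure accuracy against the clean matrix by

$$
\operatorname{err}(L)=\sum_{e\notin\Omega}\mathcal D_e\,|(L-L_0)_e|+\frac1m\sum_{e\in\Omega}|(L-L_0)_e| .
$$

The first sum is the error on missing entries, and the second is the error in cleaning the observed ones. If $\max_e\mathcal D_e\le1/m$, then $\operatorname{err}(L)\ge\mathbb E_{e\sim\mathcal D}|(L-L_0)_e|$. In general the weight $1/m$ cannot be replaced by $\mathcal D_e$, since $\mathcal D$ may be concentrated on one corrupted entry.

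## 3. Theoretical Analysis on the Effect of Corruption

The analysis has two steps. We first show that (2) cleans the observed entries, and then that accuracy on observed entries transfers to missing ones. Both steps rest on one complexity bound.

### 3.1. Generalization Bound

The set $\mathcal H=2\mathcal L$ contains every possible error $\hat L-L_0$. For a set $U$ of entries, $z\in\mathbb R^U$ and $\beta\ge0$, define

$$
\Psi_\beta(z)=\sup_{H\in\mathcal H}\sum_{e\in U}\big(z_eH_e-\beta|H_e|\big).
$$

With $\beta=0$ and random signs $z$, this gives the unnormalized Rademacher complexity. A positive offset $\beta$ discounts matrices that are large on $U$. Put

$$
\Phi(u)=\min\big\{C_Ld_1d_2,\ \mathcal{MXY}\sqrt{d\wedge u}\big\},\qquad \Gamma_\beta(u)=\frac{\Phi(u)}{\beta}+\mathcal N\sqrt{n\wedge u}.
$$

**Lemma 2 (Offset complexity)** *Let $\xi\in\mathbb R^U$ have independent coordinates with density $\frac12\exp(-|t|)$. For all $X,Y,U$ and all $\beta\in[n^{-1/3}/40,\,1]$,*

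$$
\mathbb E\,\Psi_\beta(\xi)\le C\,\Gamma_\beta(|U|).
$$

The right side stays bounded as $|U|$ grows, which is the source of the rate $1/m$. The difficulty is that many of the matrices $\mathbf x_i\mathbf y_j^T$ may be nearly parallel. We project the multipliers onto the heavily sampled directions. Most coordinates of this projection are small enough to be absorbed by the offset. The others form a much sparser problem of the same kind, and we repeat the argument on it. A sharp bound for Gaussian matrices shows that the costs of all rounds are summable.

The next two lemmas carry out the two steps.

**Lemma 3 (Observed entries)** *Let the pattern have margin $\alpha\in[n^{-1/3},1]$. With probability at least $1-\delta$, for all $L_0\in\mathcal L$, all $S_0$ and all solutions of (2),*

$$
\sum_{e\in\Omega}|(\hat L-L_0)_e|\le\frac C\alpha\Big(\Gamma_\alpha(m)+\mathcal K+\frac{C_L\log(2/\delta)}{\alpha}\Big).
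$$

**Lemma 4 (Missing entries)** *With probability at least $1-\delta$, for all $H\in\mathcal H$,*

$$
m\sum_{e\notin\Omega}\mathcal D_e|H_e|\le8\sum_{e\in\Omega}|H_e|+C\big(\Gamma_1(m)+C_L\log(2/\delta)\big).
$$

Together they give the main result.

**Theorem 5** *Let $X$, $Y$ and $\mathcal D$ be arbitrary, and let the pattern have margin $\alpha\in[n^{-1/3},1]$. With probability at least $1-\delta$ over the sample and the pattern, simultaneously for all $L_0\in\mathcal L$ and all $S_0$, every solution of (2) satisfies*

$$
\operatorname{err}(\hat L)\le\frac Cm\left(\frac{\min\{C_Ld_1d_2,\ \mathcal{MXY}\sqrt{d\wedge m}\}+C_L\log(2/\delta)}{\alpha^2}+\frac{\mathcal N\sqrt{n\wedge m}+\mathcal K}{\alpha}\right).
$$

### 3.2. Sample Complexity given Sparse Corruption

We first return to the setting of (1). The matrices $L_0$ and $S_0$ are fixed. The loss $\ell$ takes values in $[0,\mathcal B]$, is $L_\ell$-Lipschitz in its first argument, and satisfies $\ell(t,t)=0$. The risk is $R_\ell(f)=\mathbb E_{e\sim\mathcal D}\,\ell(f_e,(L_0+S_0)_e)$.

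**Corollary 6** *Let $\Lambda=\max(2C_L,\mathcal B/L_\ell)$ and $\bar{\mathcal S}=\sum_e\min\{|(S_0)_e|,\Lambda\}\le\mathcal S$.*

*(a) With probability at least $1-\delta$,*

$$
R_\ell(\hat L+\hat S)\le\frac{CL_\ell}{m}\Big(\Phi(m)+\mathcal N\sqrt{n\wedge m}+\bar{\mathcal S}+\Lambda\log\frac2\delta\Big).\tag{3}
$$

*(b) Suppose $\ell(t,y)=0$ only for $t=y$. Let $(M^*,N^*,S^*)$ minimize the empirical risk under the constraints of Chiang et al. (2018), with $S^*$ supported on $\Omega$. Then (3) holds for $XM^*Y^T+N^*+S^*$, with $\Phi(m)$, $\bar{\mathcal S}$ and $C_L$ replaced by $\mathcal{MXY}\sqrt{d\wedge m}$, $\mathcal S$ and $\mathcal{MXY}+\mathcal N$.*

Part (b) shows that the rate $1/m$ holds for the original program as well. Table 1 compares the sample sizes given by (1) and (3).

| Source of error | Bound (1) | Bound (3) |
|---|---|---|
| Features | $d^4\log(2d)/((\mu\nu\gamma)^4\epsilon^2)$ | $\min\{d_1d_2,\ \mathcal{MXY}\sqrt d\}/\epsilon$ |
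| Residual | $\min\{\mathcal N\sqrt n,\ \mathcal N^2\log n\}/\epsilon^2$ | $\min\{\mathcal N\sqrt n/\epsilon,\ \mathcal N^2/\epsilon^2\}$ |
| Corruption | $\mathcal S^2\log n/\epsilon^2$ | $\bar{\mathcal S}/\epsilon$ |

Table 1: Samples sufficient for risk $\epsilon$, with $C_L$, $L_\ell$, $\mathcal B$ and $\delta$ fixed.

The best published distribution-free bound on the feature term that we know is due to Ledent et al. (2021). In the scaling $\mathcal{MXY}\asymp d\sqrt r$ for rank $r$, it is $\tilde O\big((d^{3/2}\sqrt r/m)^{1/2}\big)$. In the present observation model, (3) replaces it by $O(d^{3/2}\sqrt r/m)$, and Theorem 5 keeps this rate under dense corruption.

### 3.3. Sample Complexity given Dense Corruption

**Corollary 7** *Let $C_L=1$ and fix $\delta$. Suppose the corruption has random locations with fixed $\rho<1/2$, or symmetric errors with fixed $\rho<1$, as in Section 2.2. Let an adversary then overwrite any further $\eta m$ observed entries. For $n\ge\alpha^{-3}$,*

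$$
m=O\left(\frac{\min\{d_1d_2,\ \mathcal{MXY}\sqrt d\}+1}{\epsilon}+\min\Big\{\frac{\mathcal N\sqrt n}{\epsilon},\frac{\mathcal N^2}{\epsilon^2}\Big\}\right)
$$

*samples suffice for $\operatorname{err}(\hat L)\le\epsilon+O(\eta)$ with probability $1-\delta$. The implied constants depend only on $\rho$ and $\delta$.*

Side information therefore keeps its full benefit under dense corruption. Suppose, for instance, that $d$ and $\mathcal N$ are bounded and that a random 49% of the entries of an $n\times n$ matrix carry errors of unit size. Then (1) is vacuous until $m$ is of order $n^4\log n$. The sample size in Corollary 7 does not depend on $n$.

### 3.4. A Matching Lower Bound

**Theorem 8** *Let $n_1=n_2=n\ge2$, $d_1=d_2=d$, $C_L=1$, $\mathcal M\ge1$ and $\mathcal N,K\ge0$. Let $\alpha\in(0,1]$ satisfy $d\le\alpha^2n$ and $m\ge\alpha^{-2}$. There are features with $\mathcal X=\mathcal Y=1$, a distribution $\mathcal D$, and a random choice of $L_0\in\mathcal L$, of $S_0$ and of a pattern with margin $\alpha$, made independently of the sample, such that $\mathcal K\le K$ always and every estimator $\tilde L$ satisfies*

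$$
\mathbb E\operatorname{err}(\tilde L)\ge\frac1{Cm}\min\left\{m,\ n^2,\ \frac{\Phi(\alpha^2m)}{\alpha^2}+\frac{\mathcal N\sqrt{n\wedge\alpha^2m}+K}{\alpha}\right\}.
$$

*For $\alpha=1$ we also have $\|S_0\|_1\le K$, and the same bound holds for $\mathbb E R_\ell$ with $\ell(t,y)=\min(|t-y|,2)$.*

Any estimator with values in $\mathcal L$ has $\operatorname{err}\le4$. It also has $\mathbb E\operatorname{err}\le4n^2/m$, because $\mathcal D_e(1-\mathcal D_e)^m\le1/m$. Further, a pattern with margin $1$ has every smaller margin. Hence, for fixed $\alpha\ge n^{-1/3}$, Theorems 5 and 8 show that the minimax expected error over instances with $\mathcal K\le K$ has order

$$
\min\left\{1,\ \frac{n^2}m,\ \frac{\min\{d^2,\mathcal M\sqrt{d\wedge m}\}+\mathcal N\sqrt{n\wedge m}+K}{m}\right\}
$$

for all $m$, $d\le n$, $\mathcal M\ge1$, $\mathcal N$ and $K$. When $m\ge n/\alpha^2$ and $d\le\alpha^2n$, the powers of $\alpha$ on the feature, residual and adversarial terms of Theorem 5 are optimal as well.

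**Remark.** Optimality refers to the worst case over features and sampling distributions, and particular instances can be easier. We do not determine the dependence on a vanishing $\alpha$ outside the range just stated. The rate $1/m$ also uses the fact that a positive fraction of the entries is observed exactly. It is not claimed for, say, Gaussian noise drawn afresh with each observation.

## 4. Related Work

Distribution-free trace norm completion was analyzed by Shamir and Shalev-Shwartz (2014), who obtained the rate $(\mathcal N\sqrt n/m)^{1/2}$ by separating frequently and rarely sampled entries. A complexity term of order $\mathcal N\sqrt n/m$ already appears in their transductive analysis, where no entry is repeated. Our use of distinct entries builds on this observation. The decomposition $XMY^T+N$ is due to Chiang et al. (2015). Ledent et al. (2021) extended the separation argument to features by thresholding eigenvalues, and the first round of our proof of Lemma 2 is a split of that kind. The bounds of Shamir and Shalev-Shwartz and of Ledent et al. also cover general noise, and we do not improve them in that setting.

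Other recent work on side information concerns additive noise. Ledent et al. (2023) and Yang and Ma (2026) obtain bounds that shrink with the noise level, the latter also for inexact features. Both assume uniform sampling and incoherence.

Under uniform sampling and incoherence, exact recovery from a constant fraction of errors is possible (Candès et al., 2011; Chen et al., 2013). Chiang et al. (2016) prove exact recovery for fully observed matrices with perfect features. Klopp et al. (2017) and Elsener and van de Geer (2018) give error bounds for robust completion under regularity conditions on the sampling distribution. The latter paper uses the absolute loss, as we do. Symmetric outliers on almost all entries of a fully observed matrix are treated by d'Orsi et al. (2021). Our model of random locations with arbitrary values is the regression form of Massart noise, for which Diakonikolas et al. (2021) recover linear functions by rescaled $\ell_1$ regression.

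Several of our tools are borrowed. Offset complexities were developed by Liang et al. (2015) for the squared loss and by Zhivotovskiy and Hanneke (2018) for classification. Repeated projection and truncation is reminiscent of the construction of Kashin representations by Lyubarskii and Vershynin (2010). We also use the Maurey–Pisier argument (Pisier, 1986), the infimum convolution inequality of Maurey (1991), and the matrix inequality of Bandeira et al. (2023).

## 5. Conclusions

We have determined the minimax rate for learning a low-rank matrix from noisy side information and corrupted entries under arbitrary sampling. Random corruption at a fixed admissible rate changes this rate only by a constant factor, and each adversarial error adds $O(1/m)$. One convex program attains the rate without knowing the amount of corruption. It remains open to characterize the optimal error for each individual choice of features and sampling distribution.

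## Appendix A. Proofs

Throughout, $g$ is a standard Gaussian vector independent of everything else, and $\xi$ is as in Lemma 2. Scalar functions act coordinatewise. We use *Gaussian comparison*: if $w,w'$ are centered Gaussian with $\operatorname{Cov}(w)\preceq\operatorname{Cov}(w')$, then $\mathbb EF(w)\le\mathbb EF(w')$ for convex $F$, by Jensen's inequality.

The function $\Psi_\beta$ is convex, nonnegative and nonincreasing in $\beta$. Its definition gives, for $t>0$,

$$
\Psi_{\beta+\beta'}(z+z')\le\Psi_\beta(z)+\Psi_{\beta'}(z'),\qquad \Psi_{t\beta}(tz)=t\Psi_\beta(z),\qquad \Psi_\beta(z)\le2C_L\sum_e(|z_e|-\beta)_+ .\tag{4}
$$

### Preliminary Lemmas

The first two lemmas are quoted.

**Lemma 9 (Bandeira et al., 2023, inequalities (1.2) and (1.11))** *Let $A_e$ be real symmetric $q\times q$ matrices, $q\ge2$. Put $\sigma^2=\|\sum_eA_e^2\|_2$ and $v=\sup_{\|z\|_2\le1}\|\sum_ez_eA_e\|_F$. Then*

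$$
\mathbb E\Big\|\sum_eg_eA_e\Big\|_2\le C\min\big\{\sigma\sqrt{\log q},\ \ \sigma+v\log^{3/2}q\big\}.
$$

The first bound is the noncommutative Khintchine inequality.

**Lemma 10 (Maurey, 1991)** *Let $W(y)=\frac1{36}\sum_e\min(y_e^2,|y_e|)$. For continuous $f\ge0$, let $f^\square(z)=\inf_y\{f(z-y)+W(y)\}$. Then*

$$
\mathbb E\exp(f^\square(\xi))\cdot\mathbb E\exp(-f(\xi))\le1 .
$$

Maurey's cost function is pointwise at least $W$, and unbounded $f$ follows by truncation. The next lemma is the Maurey–Pisier argument.

**Lemma 11** *Let $w$ be centered Gaussian with $\operatorname{Cov}(w)\preceq I$. Let $\varphi:\mathbb R\to\mathbb R$ be continuous, piecewise linear with finitely many pieces, and zero near the origin. For convex Lipschitz $F$,*

$$
\mathbb EF\big(\varphi(w)-\mathbb E\varphi(w)\big)\le\mathbb EF\big(2\varphi'(w)\circ g\big).
$$

**Proof** Let $w'$ be an independent copy of $w$, and let $w_t=w\sin t+w'\cos t$. The pair $(w_t,\dot w_t)$ has the law of $(w,w')$, and

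$$
\varphi(w)-\varphi(w')=\int_0^{\pi/2}\varphi'(w_t)\circ\dot w_t\,dt .
$$

Jensen's inequality, first in $w'$ and then in $t$, bounds the left side of the claim by $\mathbb EF(\frac\pi2\varphi'(w)\circ w')$. Now apply Gaussian comparison conditionally on $w$. ■

We next describe the sparse problems that arise in the recursion. Fix $c\in(0,1]$ and put $c_k=4^{-k}c$. The only *mask of level $0$* is the identity on $\mathbb R^U$. For $k\ge1$, a *mask of level $k$* is a random diagonal matrix $Q$ with

$$
Q_{ee}=\mathbf 1\{|w_e|>2c_k\},
$$

where $w$ is any centered Gaussian vector with $\operatorname{Cov}(w)\preceq I$ and $\operatorname{Var}(w_e)^{1/2}\le2^{1-k}c_k$ for all $e$. For such $w$,

$$
\mathbb P(|w_e|>c_k)\le p_k:=\exp(-4^k/8).
$$

Set $p_0=1$, and let $\mathcal Q_k$ be the family of masks of level $k$.

**Lemma 12** *Let $q=q_1+q_2$ and $s\ge c^{-1}q^{-1/3}$. For $k\ge0$, let $\mathcal A_k:\mathbb R^U\to\mathbb R^{q_1\times q_2}$ be linear. Suppose that $\|\mathcal A_kz\|_F\le8^ks\|z\|_2$ for all $z$, and that $\mathcal A_k$ maps each standard basis vector to a matrix of Frobenius norm at most $1$. Then*

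$$
\sum_{k\ge0}4^k\sup_{Q\in\mathcal Q_k}\mathbb E\|\mathcal A_kQg\|_2\le C\min\{s\sqrt q,\sqrt{|U|}\}.
$$

**Proof** Fix $k$ and $Q\in\mathcal Q_k$. Put $s_k=8^ks$, and let $A_e$ be the image of the $e$-th basis vector. Since $\sum_e\|A_e\|_F^2\le\min\{|U|,s_k^2q^2\}$, bounding the spectral norm by the Frobenius norm gives

$$
\mathbb E\|\mathcal A_kQg\|_2\le\sqrt{p_k}\,\min\{\sqrt{|U|},\,s_kq\}.\tag{5}
$$

Summing over $k$ proves the bound $C\sqrt{|U|}$.

For the other bound, let

$$
\tilde A_e=\begin{pmatrix}0&A_e\\A_e^T&0\end{pmatrix},\qquad B_e=\tilde A_e^2 .
$$

Then $0\preceq B_e\preceq I$. For a unit vector $\mathbf u$ and the standard basis $\mathbf f_j$ of $\mathbb R^{q_2}$,

$$
\sum_e\|A_e^T\mathbf u\|_2^2=\sum_j\|\mathcal A_k^*(\mathbf u\mathbf f_j^T)\|_2^2\le s_k^2q_2 .
$$

The other block is treated in the same way, so $\sum_eB_e^2\preceq\sum_eB_e\preceq s_k^2qI$.

Conditionally on $Q$, the series $\sum_eg_eQ_{ee}\tilde A_e$ has parameters $v\le\sqrt2s_k$ and $\sigma^2=\|\sum_eQ_{ee}B_e\|_2$. Suppose $k\ge1$, and put $\chi(t)=\min\{1,(|t|/c_k-1)_+\}$. Then $Q_{ee}\le\chi(w_e)$, $\mathbb E\chi(w_e)\le p_k$ and $|\chi'|\le1/c_k\le s_kq^{1/3}$. Lemma 11 and the first bound of Lemma 9 give

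$$
\mathbb E\sigma^2\le p_ks_k^2q+2\,\mathbb E\Big\|\sum_e\chi'(w_e)g_eB_e\Big\|_2\le s_k^2\big(p_kq+Cq^{5/6}\sqrt{\log q}\big).
$$

The final estimate also holds for $k=0$, where $\sigma^2\le s_0^2q$. The second bound of Lemma 9 now yields

$$
\mathbb E\|\mathcal A_kQg\|_2\le Cs_k\big(\sqrt{p_kq}+q^{5/12}\log^{3/2}q\big).\tag{6}
$$

Use (6) when $4^k\le32\log q$. The sum of $32^k$ over these $k$ is at most $C\log^{5/2}q$, and $\sum_k32^k\sqrt{p_k}<\infty$. These terms therefore contribute at most

$$
Cs\big(\sqrt q+q^{5/12}\log^4q\big)\le Cs\sqrt q .
$$

For the remaining $k$ we have $qp_k^{1/4}\le1$. By (5), they contribute at most $s\sum_k32^kp_k^{1/4}\le Cs$. ■

### Proof of Lemma 2

**Proof** Take $c=\beta/8$. Define linear maps on $\mathbb R^U$ as follows. Let $\mathcal Ez$ be the $n_1\times n_2$ matrix equal to $z$ on $U$ and zero elsewhere, and let

$$
\mathcal Fz=\frac1{\mathcal{XY}}\sum_{(i,j)\in U}z_{ij}\,\mathbf x_i\mathbf y_j^T .
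$$

Since $c\ge n^{-1/3}/320$, Lemma 12 applies with $s=320$ to the maps $\mathcal E\Pi_k$, for any orthogonal projectors $\Pi_k$. Thus

$$
\sum_k4^k\sup_{Q\in\mathcal Q_k}\mathbb E\|\mathcal E\Pi_kQg\|_2\le C\sqrt{n\wedge|U|}.\tag{7}
$$

*Step 1: reduction to masks.* Let $\zeta$ be another standard Gaussian vector. A product of two independent standard Gaussians has characteristic function $(1+t^2)^{-1/2}$. Hence $\xi$ is distributed as the sum of two independent copies of $\zeta\circ g$.

Put $Q_0=I$ and $Q_k=\operatorname{diag}(\mathbf 1\{|\zeta_e|>2^k\})$ for $k\ge1$. Taking $w=2^{1-k}c_k\zeta$ shows that $Q_k\in\mathcal Q_k$. Also $|\zeta_e|\le2\sum_k2^k(Q_k)_{ee}$, and this sum is almost surely finite. For convex $F$, convexity and Gaussian comparison give

$$
\mathbb EF(\xi)\le\mathbb EF(2\zeta\circ g)\le\mathbb EF\Big(4\sum_k2^kQ_kg\Big).\tag{8}
$$

*Step 2: the bound in terms of $d_1d_2$.* Let $P$ project $\mathbb R^U$ onto the restrictions to $U$ of all matrices $XMY^T$. Its rank is at most $d_1d_2$. Let $H=XMY^T+N\in\mathcal H$ have restriction $h$. Then

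$$
\langle\xi,h\rangle=\langle P\xi,h\rangle+\langle\mathcal E(I-P)\xi,N\rangle,\qquad \|h\|_1\ge\frac{\|h\|_2^2}{2C_L}.
$$

Maximizing over $\|h\|_2$ gives

$$
\Psi_\beta(\xi)\le\frac{C_L}{2\beta}\|P\xi\|_2^2+2\mathcal N\|\mathcal E(I-P)\xi\|_2 .
$$

We have $\mathbb E\|P\xi\|_2^2\le2d_1d_2$. By (8) and (7),

$$
\mathbb E\Psi_\beta(\xi)\le\frac{C_Ld_1d_2}\beta+C\mathcal N\sqrt{n\wedge|U|}.\tag{9}
$$

This proves the lemma if $\mathcal M=\infty$, so assume from now on that $\mathcal M<\infty$.

*Step 3: the lightly sampled directions.* Let $s_k=4\cdot8^k/c$. Let $P_k$ be the spectral projector of $\mathcal F^*\mathcal F$ onto eigenvalues greater than $s_k^2$. The diagonal entries of $\mathcal F^*\mathcal F$ are at most $1$, and $P_k\preceq\mathcal F^*\mathcal F/s_k^2$. Therefore

$$
(P_k)_{ee}^{1/2}\le1/s_k=2^{-k}c_{k+1}.\tag{10}
$$

The operator $(I-P_k)\mathcal F^*\mathcal F(I-P_k)$ is dominated both by $s_k^2I$ and by $\mathcal F^*\mathcal F$. Hence the maps $\mathcal F(I-P_k)$ satisfy the hypotheses of Lemma 12 with $s=4/c$.

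Put $a_k=\sup_{Q\in\mathcal Q_k}\mathbb E\Psi_0((I-P_k)Qg)$. By duality of the nuclear and spectral norms,

$$
\Psi_0(z)\le2\mathcal{MXY}\|\mathcal Fz\|_2+2\mathcal N\|\mathcal Ez\|_2 .
$$

Lemma 12 and (7) then give

$$
\sum_k4^ka_k\le C\Big(\frac{\mathcal{MXY}\sqrt{d\wedge|U|}}\beta+\mathcal N\sqrt{n\wedge|U|}\Big).\tag{11}
$$

*Step 4: the recursion.* Put $T_k=\sup_{Q\in\mathcal Q_k}\mathbb E\Psi_{c_k}(Qg)$. Fix $Q\in\mathcal Q_k$, and let

$$
w=P_kQg,\qquad \varphi(t)=\operatorname{sign}(t)\,(|t|-c_k/2)_+ .
$$

Decompose

$$
Qg=(I-P_k)Qg+\big(w-\varphi(w)\big)+\varphi(w).
$$

The middle vector has coordinates of size at most $c_k/2$, so $\Psi_{c_k/2}$ vanishes on it. By (4),

$$
\Psi_{c_k}(Qg)\le\Psi_0((I-P_k)Qg)+\Psi_{c_k/2}(\varphi(w)).
$$

Condition on $Q$. Then $w$ is centered Gaussian with covariance $P_kQP_k\preceq P_k$. Since $c_k/2=2c_{k+1}$, (10) shows that $Q'=\operatorname{diag}(\varphi'(w))$ is a mask of level $k+1$. Also $\varphi(w)$ has mean zero, because $\varphi$ is odd. With a fresh Gaussian vector $g'$, Lemma 11 and (4) give

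$$
\mathbb E\Psi_{c_k/2}(\varphi(w))\le\mathbb E\Psi_{c_k/2}(2Q'g')=2\,\mathbb E\Psi_{c_{k+1}}(Q'g')\le2T_{k+1}.
$$

Averaging over $Q$ and taking the supremum over masks, we obtain $T_k\le a_k+2T_{k+1}$.

By (4), $T_k\le2C_L|U|p_k$, so $2^kT_k\to0$. Hence $2^kT_k\le\sum_{j\ge k}2^ja_j$. Finally, $\sum_k4\cdot2^kc_k=\beta$, so (8) and (4) give

$$
\mathbb E\Psi_\beta(\xi)\le4\sum_k2^kT_k\le4\sum_j(j+1)2^ja_j\le4\sum_j4^ja_j .
$$

The lemma follows by taking the better of (9) and (11). ■

### A Deviation Inequality

Lemmas 3 and 4 both use the following consequence of Lemma 2.

**Lemma 13** *Let $\beta\in[n^{-1/3}/2,1]$. Let $\psi_e$, $e\in U$, be independent random functions with $\psi_e(0)=0$ and $\mathbb E\psi_e(t)\le-\beta|t|$ for all $t$. Suppose their Lipschitz constants $\kappa_e$ satisfy $\mathbb P(\kappa_e>4+u)\le\exp(-u)$ for all $u\ge0$. Let $Z=\sup_{H\in\mathcal H}\sum_e\psi_e(H_e)$ and $\theta=\beta/(7200C_L)$. Then, for an absolute constant $C_0$,*

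$$
\mathbb E\exp(\theta Z)\le\exp\big(C_0\theta\,\Gamma_\beta(|U|)\big).
$$

**Proof** Let $G(t)=\exp(\theta t)$, and let $\varepsilon_e$ be independent uniform signs. We have

$$
Z\le\sup_H\sum_e\big[(\psi_e-\mathbb E\psi_e)(H_e)-\beta|H_e|\big].
$$

By Jensen's inequality, we may replace $\mathbb E\psi_e$ by an independent copy $\psi_e'$. The differences $\psi_e-\psi'_e$ are symmetric, so we may multiply them by $\varepsilon_e$. Separating the two copies by convexity gives

$$
\mathbb EG(Z)\le\mathbb EG\Big(\sup_H\sum_e\big[2\varepsilon_e\psi_e(H_e)-\beta|H_e|\big]\Big).
$$

Next we apply the contraction argument of Ledoux and Talagrand (1991, Theorem 4.12). Let $\psi$ be $\kappa$-Lipschitz with $\psi(0)=0$. Over any bounded set of pairs $(t_1,t_2)$, put

$$
a_\pm=\sup\,(t_1\pm\psi(t_2)),\qquad a'_\pm=\sup\,(t_1\pm\kappa t_2).
$$

The Lipschitz property gives $a_++a_-\le a'_++a'_-$, and $|\psi(t)|\le\kappa|t|$ gives $\max a_\pm\le\max a'_\pm$. As $G$ is convex and increasing, $G(a_+)+G(a_-)\le G(a'_+)+G(a'_-)$. Applying this to one coordinate at a time yields

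$$
\mathbb EG(Z)\le\mathbb EF(\varepsilon\circ\kappa),\qquad F(z):=G(\Psi_\beta(2z)).
$$

The function $F$ is convex, so $\mathbb E_\varepsilon F(\varepsilon\circ\kappa)$ is nondecreasing in each $\kappa_e\ge0$. Each $\kappa_e$ is stochastically dominated by $4+|\xi_e|$. Also $\operatorname{sign}\xi=\mathbb E[\xi\mid\operatorname{sign}\xi]$. Therefore

$$
\mathbb EF(\varepsilon\circ\kappa)\le\mathbb EF(4\operatorname{sign}\xi+\xi)\le\tfrac45\mathbb EF(5\operatorname{sign}\xi)+\tfrac15\mathbb EF(5\xi)\le\mathbb EF(5\xi).
$$

With $\beta'=\beta/10$, the right side equals $\mathbb E\exp(10\theta\Psi_{\beta'}(\xi))$.

For real $t$ we have $(|t|-\beta'/2)_+\le\min(t^2,|t|)/\beta'$. By (4),

$$
\Psi_{\beta'}(z)\le\Psi_{\beta'/2}(z-y)+\frac{72C_L}{\beta'}W(y)\qquad\text{for all }y,z.
$$

Since $10\theta=\beta'/(72C_L)$, this says that $10\theta\Psi_{\beta'}\le f^\square$ for $f=10\theta\Psi_{\beta'/2}$. Lemma 10 and Jensen's inequality give

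$$
\mathbb EG(Z)\le\exp\big(10\theta\,\mathbb E\Psi_{\beta/20}(\xi)\big),
$$

and Lemma 2 completes the proof. ■

### Proof of Lemma 3

**Proof** Condition on $\Omega$, and let $H=\hat L-L_0\in\mathcal H$. For real $h$ and $s$,

$$
|h-s|-|s|=|h|-2\min(h_+,s_+)-2\min(h_-,s_-).
$$

Optimality of $\hat L$ gives $\sum_{e\in\Omega}\big(|H_e-(S_0)_e|-|(S_0)_e|\big)\le0$. On a covered entry, the two minima sum to at most $b_e^+(H_e)_++b_e^-(H_e)_-$. On any other entry, they sum to at most $\min\{|(S_0)_e|,2C_L\}$. Hence

$$
\frac\alpha2\sum_{e\in\Omega}|H_e|\le2\mathcal K+\sum_{e\in\Omega}\psi_e(H_e),
$$

where

$$
\psi_e(t)=\Big(2b_e^+-1+\frac\alpha2\Big)t_++\Big(2b_e^--1+\frac\alpha2\Big)t_- .
$$

These functions are independent and $\frac32$-Lipschitz, and $\mathbb E\psi_e(t)\le-\frac\alpha2|t|$. Apply Lemma 13 with $U=\Omega$ and $\beta=\alpha/2$. By Markov's inequality, with probability at least $1-\delta$,

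$$
\sup_{H\in\mathcal H}\sum_{e\in\Omega}\psi_e(H_e)\le C\Gamma_\alpha(m)+\frac{CC_L}{\alpha}\log\frac1\delta .
$$

This event does not involve $L_0$ or $S_0$, so the bound holds for all of them at once. ■

### Proof of Lemma 4

**Proof** Extend the sample to an infinite independent sequence. Let $m'$ be an independent Poisson variable with mean $m/2$, and let $\Omega'$ be the set of the first $m'$ draws. The indicators $o_e=\mathbf 1\{e\in\Omega'\}$ are independent, with $\mathbb P(o_e=0)=\exp(-\lambda_e)$ for $\lambda_e=m\mathcal D_e/2$. The event $m'\le m$ has probability at least $1/2$, is independent of $\Omega$, and implies $\Omega'\subseteq\Omega$. So every set function $V$ that is nonincreasing under inclusion satisfies

$$
\mathbb P(V(\Omega)>t)\le2\,\mathbb P(V(\Omega')>t).\tag{12}
$$

We apply this to

$$
V(\Omega)=\sup_{H\in\mathcal H}\Big(\sum_{e\notin\Omega}\lambda_e|H_e|-4\sum_{e\in\Omega}|H_e|\Big).
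$$

It suffices to show that $V(\Omega)\le C(\Gamma_1(m)+C_L\log(2/\delta))$ with probability at least $1-\delta$.

Call $e$ *light* if $\lambda_e\le1$, and *heavy* otherwise. Let $o'$ be an independent copy of $o$, and put

$$
\eta_e=\begin{cases}2o'_e-4o_e,&e\text{ light},\\ \lambda_e(1-o_e)-4o_e,&e\text{ heavy}.\end{cases}
$$

For light entries, $\lambda_e\le2\mathbb Eo'_e$. Hence

$$
V(\Omega')\le\mathbb E[Z\mid o],\qquad Z:=\sup_{H\in\mathcal H}\sum_e\eta_e|H_e| .
$$

Let $U$ consist of the heavy entries and the light entries with $o_e+o'_e\ge1$. Then $\eta_e=0$ outside $U$. The size $|U|$ is a sum of independent indicators, and $\mathbb E|U|\le2\sum_e\lambda_e=m$. Conditionally on $U$, the $\eta_e$ are independent and have the following properties.

- For light $e\in U$, the variables $o_e$ and $o'_e$ have the same conditional mean, which is at least $1/2$. So $\eta_e$ has mean at most $-1$, and $|\eta_e|\le4$.
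- For heavy $e$, the mean is $(\lambda_e+4)\exp(-\lambda_e)-4\le-1$. Also $\mathbb P(|\eta_e|>4+u)\le\exp(-\lambda_e)\mathbf 1\{\lambda_e>4+u\}\le\exp(-u)$.

Lemma 13 therefore applies conditionally, with $\psi_e(t)=\eta_e|t|$, $\beta=1$ and $\theta=1/(7200C_L)$.

Put $\tau=C_0\theta\,\Gamma_1(m)$. If $\tau>m$, the trivial bound $V(\Omega)\le C_Lm\le C\Gamma_1(m)$ suffices. Otherwise, use $\Gamma_1(u)\le\Gamma_1(m)(1+u/m)$ to get

$$
\mathbb E\exp(\theta V(\Omega'))\le\mathbb E\exp\big(\tau+\tau|U|/m\big)\le\exp\big(\tau+m(\exp(\tau/m)-1)\big)\le\exp(3\tau).
$$

Markov's inequality and (12) finish the proof. ■

### Proof of Theorem 5

**Proof** Apply Lemmas 3 and 4, each with $\delta/2$, and take $H=\hat L-L_0$. Lemma 4 gives

$$
m\operatorname{err}(\hat L)\le9\sum_{e\in\Omega}|H_e|+C\big(\Gamma_1(m)+C_L\log(2/\delta)\big).
$$

Lemma 3 bounds the sum on the right. ■

### Proof of Corollary 6

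**Proof** (a) The predictor $\hat L+\hat S$ has zero loss on $\Omega$. Put $H=\hat L-L_0$ and $z_e=\min\{|(S_0)_e|,\Lambda\}$. The loss at $e\notin\Omega$ is at most $L_\ell(|H_e|+z_e)$. Theorem 5, with the empty pattern, $\alpha=1$ and $\mathcal K\le\bar{\mathcal S}$, bounds the contribution of $H$.

For the contribution of $z$, use the notation of the proof of Lemma 4. By convexity in $z_e\in[0,\Lambda]$,

$$
\mathbb E\exp\Big(\frac{\lambda_ez_e(1-o_e)}{2\Lambda}\Big)\le1+\frac{z_e}\Lambda\exp(-\lambda_e)\big(\exp(\lambda_e/2)-1\big)\le\exp\Big(\frac{z_e}\Lambda\Big).
$$

Independence, Markov's inequality and (12) give

$$
\sum_{e\notin\Omega}\lambda_ez_e\le2\bar{\mathcal S}+2\Lambda\log(4/\delta)
$$

with probability at least $1-\delta/2$. This proves (3).

(b) The true decomposition is feasible and has zero empirical risk. Every minimizer therefore agrees with $R$ on $\Omega$. So $H=XM^*Y^T+N^*-L_0$ satisfies

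$$
\sum_{e\in\Omega}|H_e|\le\|S^*\|_1+\|S_0\|_1\le2\mathcal S .
$$

With $C_L$ replaced by $\mathcal{MXY}+\mathcal N$, the entrywise constraint in $\mathcal L$ is redundant, so $H\in\mathcal H$. Apply Lemma 4, and treat $z$ as in part (a). ■

### Proof of Corollary 7

**Proof** The margin is $1-2\rho$ or $1-\rho$, and $\mathcal K\le2\eta m$. Substitute these values into Theorem 5 and solve for $m$. ■

### Proof of Theorem 8

**Proof** We give one construction for each of the three terms. The largest of the three bounds proves the theorem.

In each construction, $J$ is a set of at most $m$ entries in the first $n-1$ columns. The distribution $\mathcal D$ gives mass $1/(2m)$ to each entry of $J$. It puts the remaining mass on $(1,n)$, where $L_0$ and $S_0$ vanish. Each $e\in J$ is then unobserved with probability at least $1/2$.

For $e\in J$, the value $(L_0)_e$ will be uniform on $\{\pm a\}$, for some $a\le1$. We will ensure that the two conditional laws of $(R_{e'})_{e'\in J\setminus\{e\}}$ given this value have overlap at least $1/6$. Here overlap means one minus the total variation distance. Since $|t-a|+|t+a|\ge2a$, the expected error at an unobserved $e$ is at least $a/6$, even if all other entries of $J$ are revealed. Hence

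$$
\mathbb E\operatorname{err}(\tilde L)\ge\frac{a|J|}{24m}.\tag{13}
$$

*A common construction for the first two terms.* Let $r=\lfloor\alpha^{-2}\rfloor$, so that $r\le m$ and $dr\le n$. Given positive integers $\bar u\le n/r$ and $\bar v\le n-1$, set

$$
v=\min\{\bar v,\lfloor m/r\rfloor\},\qquad u=\min\{\bar u,\lfloor m/(rv)\rfloor\}.
$$

Then $\frac12\min\{m,\bar u\bar vr\}\le uvr\le m$. Let $J$ be the upper left $ur\times v$ block, and let $\Sigma$ be a uniform $u\times v$ sign matrix. On $J$, let $L_0$ be $a\Sigma$ with each row repeated $r$ times. Let $L_0$ vanish elsewhere.

Flip the sign of each entry of $J$ independently with probability $(1-\alpha)/2$, and set $b_e^+=b_e^-=1$ exactly at the flipped entries. Then $\mathcal K=0$. Only the $r-1$ other copies of an entry carry information about it. The two conditional laws have Hellinger affinity $(1-\alpha^2)^{(r-1)/2}$, read as $1$ when $r=1$. The overlap is at least half the squared affinity, and so at least $\frac12(1-1/r)^{r-1}\ge1/6$.

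*The feature term.* Take $\bar u=d$, $\bar v=\min(d,n-1)$ and $a=\min\{1,\mathcal M/(u\sqrt v)\}$. Give each row in the $i$-th group the $i$-th basis vector of $\mathbb R^d$ as its feature. Give column $j\le v$ the $j$-th basis vector, and let all other features vanish. Then $L_0=XMY^T$, where $M$ is $a\Sigma$ padded with zeros. We have $\|M\|_*\le\sqrt u\|M\|_F=au\sqrt v\le\mathcal M$, and

$$
a|J|=\min\{uvr,\ \mathcal Mr\sqrt v\}\ge\frac1C\min\Big\{m,\frac{\Phi(\alpha^2m)}{\alpha^2}\Big\}.
$$

*The residual term.* Take $\bar u=\lfloor n/r\rfloor$, $\bar v=n-1$ and $a=\min\{1,\mathcal N/(u\sqrt{vr})\}$. Use any features with $\mathcal X=\mathcal Y=1$, and let $M=0$. The matrix $L_0$ has rank at most $u$, so $\|L_0\|_*\le au\sqrt{vr}\le\mathcal N$. Moreover,

$$
a|J|=\min\{uvr,\ \mathcal N\sqrt{vr}\}\ge\frac1C\min\Big\{m,\ n^2,\ \frac{\mathcal N\sqrt{n\wedge\alpha^2m}}\alpha\Big\}.
$$

*The adversarial term.* Let all features equal the first basis vector, except that $\mathbf y_n=0$. Let $L_0$ equal one common uniform sign on the first $n-1$ columns and zero on the last. Then $a=1$, and $L_0\in\mathcal L$ because $\mathcal M\ge1$. Choose $J$ with

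$$
|J|=\min\{m,\ n(n-1),\ \lfloor K/(4\alpha)\rfloor\}.
$$

Independently for each entry of $J$, make a covered flip with probability $(1-\alpha)/2$, an uncovered flip with probability $\alpha/2$, and no flip otherwise. The resulting values on $J$ are independent uniform signs, whichever sign $L_0$ has.

If there are more than $K/2$ uncovered flips, cancel all of them. This ensures $\mathcal K\le K$. By Markov's inequality, cancellation has probability at most $1/4$. Both conditional laws of $(R_e)_{e\in J}$ are thus within total variation distance $1/4$ of the uniform law, and their overlap is at least $1/2$. So (13) applies. The rounding in $|J|$ is absorbed by the feature term, since $\Phi(\alpha^2m)\ge1$.

*The statement for $\alpha=1$.* The first two constructions now have $S_0=0$, and $\ell(t,a)+\ell(t,-a)\ge2a$. So (13) holds for $\mathbb ER_\ell$. The third construction has $\|S_0\|_1\le K$. Under the uniform law, the expected loss at an unobserved entry of $J$ is at least $1$. The actual law is within total variation distance $1/4$ of it, and $0\le\ell\le2$. The expected loss is therefore at least $1/2$, and (13) holds again. ■
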